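# THE PRICE OF A CERTIFIED LOWER BOUND, AND THE LIMITS OF REGION ELIMINATION, FOR THE CONTINUOUS LENGTH CONSTRAINED MINIMUM COST PATH PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network methods give lower bounds for the Continuous Length-Constrained Minimum Cost Path Problem (C-LCMCPP), but these bounds improve slowly. Muhandiramge, Boland, and Wang suggested two remedies: nonuniform meshes and iterative elimination of regions. We determine what each can achieve when the cost function is known through point values and a bound on its Hölder seminorm of order $s$. We assume that the cost is positive and lies strictly within this bound; constants depend on the margin. For every such instance, the number of evaluations needed to certify the optimal value to within $\epsilon$ is, up to a constant factor, the value of a problem of extremal length type. A single deterministic refinement scheme attains this number. In the plane, for $0<s\le1$, elimination with uniform refinement of the surviving region loses a worst-case factor of $\epsilon^{-\kappa}$, up to logarithms, where $\kappa=\min\{1/s,\ 2(2-s)/(s(2+s))\}$. In particular, for each small $\epsilon$ there is a Lipschitz instance on which elimination needs order $\epsilon^{-2}$ evaluations, as many as a uniform mesh, although $\epsilon^{-4/3}$ suffice up to logarithms.

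**Key words.** constrained shortest paths, global optimization, instance optimality, adaptive refinement, Kakeya maximal function

**AMS subject classifications.** 65K10, 65Y20, 90C26, 90C35

## 1. Introduction.

A planner who routes a vehicle through a field of risk needs a good path, and also evidence that no much better path exists. The evidence is usually the more expensive part. This paper asks how expensive it has to be.

Let $\Omega\subseteq D=[0,1]^d$, $d\ge2$, be compact and convex, let $a\ne b$ lie in $\Omega$, and let $\bar L\ge|a-b|$. Write $\mathcal P$ for the set of *feasible paths*, the rectifiable paths in $\Omega$ from $a$ to $b$ of length at most $\bar L$. For a continuous cost function $F:D\to[0,\infty)$, the C-LCMCPP is

$$J_F^*=\min_{p\in\mathcal P}J_F[p],\qquad J_F[p]=\int_pF, \tag{1.1}$$

where path integrals are taken with respect to arc length. The minimum exists by compactness and lower semicontinuity. We omit the subscript when it is $F$.

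Muhandiramge, Boland, and Wang [13] treated the planar problem with $F$ Hölder continuous of order $s\le1$. They constructed networks that yield convergent upper and lower bounds. Their lower bound subtracts a multiple of the largest oscillation of $F$ on a cell, so guaranteeing a gap of $\epsilon$ takes order $\epsilon^{-2/s}$ cells. In their experiments a gap of 19.5% remained at about 300,000 nodes, and evaluating $F$ and its oscillations was a main expense. They proposed nonuniform meshes and iterative elimination of regions as ways to do better.

Elimination has since been analyzed for problems without a length constraint. The multilevel fast marching method of Akian, Gaubert, and Liu [1] restricts each grid to a neighborhood of the paths that were nearly optimal on the previous grid. Under their assumptions it uses $\tilde O(\epsilon^{-(d+1)/2})$ operations in typical smooth cases. Borndörfer, Danecker, and Weiser [6] bound the error of graph discretizations in flight planning. Both works give upper bounds for particular methods.

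More is known about minimizing a Lipschitz function $f$ over points. Extending the univariate work of Hansen, Jaumard, and Lu [11], Bachoc, Cesari, and Gerchinovitz [2] showed that certification takes $\int(f-\min f+\epsilon)^{-d}$ evaluations, up to a logarithm, when the known Lipschitz bound is not tight. Zhao [17] has recently taken this analysis further, with and without noise. In that setting branch and bound is nearly optimal on every such instance. Adaptive integration along a single interval is treated by Baran, Demaine, and Katz [3]. Problem (1.1) combines the two tasks, since it minimizes over overlapping sums of unknown values. In the discrete analogue with adversarial values, no deterministic method comes within a constant factor of the best set of queries [9]. Megow and Schlöter [12] obtain polylogarithmic factors under stochastic assumptions by viewing that problem as a covering problem.

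Our first contribution is a lower bound for each positive instance of (1.1) that lies strictly within the known smoothness bound, together with a scheme that matches it up to a constant factor. As a consequence, the exponent $(d+1)/2$ of [1] cannot be lowered for bounds certified from a Lipschitz constant. This holds on every such $C^2$ instance that has $\bar L>|a-b|$ and an optimal path meeting the interior of $\Omega$.

Our second contribution shows that paths behave differently from points. Elimination with uniform refinement can lose a power of $1/\epsilon$, and we find the exact power for the planar Hölder classes of [13]. We know of no earlier result of either kind for continuous path problems.

We count evaluations of $F$, not arithmetic operations. Methods that use a formula for $F$, or that may return a false bound, are outside the model.

Section 2 defines certificates and section 3 determines their size. Section 4 bounds the loss due to elimination, and section 5 constructs costs that attain the bound up to logarithms.

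## 2. Certificate formulation.

Fix $s>0$ and put $\nu=\lceil s\rceil-1$. For $F\in C^\nu(D)$ let

$$[F]_s=\max_{|\alpha|=\nu}\ \sup_{x\ne y}\frac{|\partial^\alpha F(x)-\partial^\alpha F(y)|}{|x-y|^{s-\nu}},\qquad \mathcal H=\{F\ge0:[F]_s\le1\}.$$

A method knows that $F\in\mathcal H$ and may evaluate $F$ at points of $D$. If $s\le1$ and $F$ is given only on $\Omega$, we first compose it with the nearest point projection onto $\Omega$.

DEFINITION 2.1. *The cost $F$ has* margin *$\lambda\in(0,1)$ if $[F]_s\le1-\lambda$ and $\lambda\le F\le1/\lambda$.*

DEFINITION 2.2. *A nonempty finite set $X\subset D$ is an* $\epsilon$-certificate *for $F$ if $J^*_{\tilde F}\ge J^*-\epsilon$ for every $\tilde F\in\mathcal H$ that agrees with $F$ on $X$. The least size of such a set is $N(F,\epsilon)$.*

Suppose a method returns a valid lower bound for every cost in $\mathcal H$, and its bound for $F$ is within $\epsilon$ of $J^*$. It returns the same bound for every cost consistent with the values it saw. Its evaluation points therefore form a certificate, however they were chosen.

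We shall express $N$ in terms of the *slack* of a feasible path,

$$S[p]=J[p]-J^*+\epsilon .$$

DEFINITION 2.3. *A* mesh function *is a $1$-Lipschitz map $h:D\to(0,1]$. It is* admissible *if*

$$\int_ph^s\le S[p]\qquad\text{for all }p\in\mathcal P. \tag{2.1}$$

*We write $M(F,\epsilon)$ for the infimum of $\int_Dh^{-d}$ over admissible $h$.*

Here $h$ represents the local cell size and $\int h^{-d}$ the number of cells. The definition resembles that of the modulus of a path family [10], with the inequality reversed and a negative exponent. Clearly $M\ge1$. We also use the *detour cost*

$$g(x)=\inf\{J[p]-J^*:\ p\in\mathcal P\text{ passes through }x\}\in[0,\infty].$$

The letters $c,C$ denote positive constants. They may depend on $d,s,\lambda,\Omega,a,b,\bar L$, but never on $\epsilon$, and on $F$ only where stated. A dyadic cube $Q\subseteq D$ has side $\ell(Q)$, and $tQ$ is its closed concentric dilate by $t$. In a partition into cubes, each point of a shared face is assigned to one of them.

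LEMMA 2.4. *Let $h$ be a mesh function and $0<\rho\le1$. A $\rho$-separated subset of $\{h\le K\rho\}$ has at most $C_K\int_Dh^{-d}$ points.*

*Proof.* The open balls of radius $\rho/2$ about the points are disjoint. Each meets $D$ in volume at least $c\rho^d$, and there $h\le(K+1)\rho$. ∎

## 3. Certificates and admissible mesh functions.

In this section we show that $N$ and $M$ agree up to constant factors for costs with a margin. We then estimate $M$ for smooth costs.

### 3.1. Lower bounds.

Let $F$ have margin $\lambda$, let $X$ be an $\epsilon$-certificate, and put $\rho(x)=\operatorname{dist}(x,X)$.

LEMMA 3.1. *Every $p\in\mathcal P$ satisfies $\int_p\rho^s\le CS[p]$.*

*Proof.* By [16, Chap. VI, Thm. 2] there is a smooth function $\Delta$ on $\mathbb R^d\setminus X$ with $c\rho\le\Delta\le C\rho$ and $|\partial^\alpha\Delta|\le C_\alpha\rho^{1-|\alpha|}$, with constants independent of $X$. Let $\phi=\Delta^s$, extended by zero on $X$. Then $|\partial^\alpha\phi|\le C\rho^{s-|\alpha|}$ off $X$ for $|\alpha|\le\nu+1$.

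It follows that $\phi\in C^\nu$ and $[\phi]_s\le C$. Indeed, if $|x-y|\le\rho(x)/2$, apply the mean value theorem with the bound of order $\nu+1$. Otherwise $\rho(x),\rho(y)\le3|x-y|$, and the bound of order $\nu$ suffices.

Also $\phi\le C$ on $D$. Thus for small $c$ the function $F-c\lambda\phi$ belongs to $\mathcal H$ and agrees with $F$ on $X$. Definition 2.2 gives $J[p]-c\lambda\int_p\phi\ge J^*-\epsilon$. ∎

We cannot use $\rho$ as a mesh function, because $\int\rho^{-d}$ diverges. We therefore ignore isolated clusters of evaluation points, which do little to constrain a line integral. Call a dyadic cube $Q$ *crowded* if $\operatorname{diam}(X\cap3Q)>\ell(Q)/4$. The following count is of a kind familiar from [7].

LEMMA 3.2. *At most $C|X|$ dyadic cubes are crowded.*

*Proof.* Fix an integer $m$ with $2^m\ge3\sqrt d+1$. Choose nested sets $X_{-m}\subseteq X_{-m+1}\subseteq\cdots$, where $X_j$ is a maximal $2^{-j}$-separated subset of $X$.

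If $Q$ is crowded and has side $2^{-j}$, two points of $X\cap3Q$ are more than $2^{-j}/4$ apart. Their nearest points in $X_{j+3}$ are distinct, lie in $5Q$, and are less than $2^{m-j}$ apart. So one of them belongs to $X_{j+3}\setminus X_{j-m}$, and we charge $Q$ to it. Each point of $X$ is charged for at most $m+3$ values of $j$, and at most $6^d$ times for each. ∎

Starting from $D$, split a cube into its $2^d$ children whenever it is crowded or $3\sqrt d\,\ell(Q)\ge|a-b|$. By Lemma 3.2 the resulting tree has at most $C|X|$ cubes. Let $H(x)$ be the side of the leaf containing $x$.

LEMMA 3.3. *Every $p\in\mathcal P$ satisfies $\int_pH^s\le CS[p]$.*

*Proof.* Let $Q$ be a leaf of side $\ell$ that meets $p$. The path cannot stay in $2Q$. Hence it has a subarc in $2Q$ whose projection on some coordinate axis has length at least $\ell/2$. As $Q$ is not crowded, the set $\{x\in2Q:\rho(x)<\ell/16\}$ has diameter at most $3\ell/8$. So $p$ has length at least $\ell/8$ in

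$$A_Q=\{x\in2Q:\rho(x)\ge\ell/16\}.$$

A point lies in boundedly many cubes $2Q$ of each size, so $\sum_Q\ell(Q)^s\mathbf 1_{A_Q}\le C\rho^s$. Integrating along $p$ and using Lemma 3.1,

$$\sum_{Q\text{ meeting }p}\ell(Q)^{1+s}\le CS[p]. \tag{3.1}$$

It remains to handle paths that linger in a leaf. Put $\Lambda=2\sqrt d/\lambda^2$. While some leaf $Q$ holds more than $\Lambda\ell(Q)$ of the undeleted length of $p$, replace the current path between its first and last visits to $\bar Q$ by a chord. The path remains feasible because $\Omega$ is convex. Each leaf is treated at most once.

If a step deletes length $m$, the deleted part costs at least $\lambda m$, while the chord costs at most $\sqrt d\,\ell(Q)/\lambda\le\lambda m/2$. The cost never falls below $J^*$, so the total deleted length is at most $2S[p]/\lambda$. Since $H\le1$,

$$\int_pH^s\le\frac2\lambda S[p]+\Lambda\sum_{Q\text{ meeting }p}\ell(Q)^{1+s},$$

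and (3.1) completes the proof. ∎

THEOREM 3.4. *If $F$ has margin $\lambda$, then $N(F,\epsilon)\ge cM(F,\epsilon)$ for every $\epsilon>0$.*

*Proof.* We grade the partition, as in the balancing of quadtrees [5]. Let

$$h(x)=\min_{Q\text{ a leaf}}\big(\ell(Q)+\operatorname{dist}(x,Q)\big).$$

This is a mesh function and $h\le H$, so $ch$ is admissible by Lemma 3.3.

Suppose $Q$ attains the minimum at $x$. Then $Q$ or one of its ancestors, say $Q'$, has $h(x)/2<\ell(Q')\le h(x)$, and $x\in5Q'$. Therefore $h^{-d}\le\sum_{Q'}\ell(Q')^{-d}\mathbf 1_{5Q'}$, summed over the whole tree. Integration gives $\int h^{-d}\le C|X|$. ∎

### 3.2. A matching refinement scheme.

Fix a set of $\binom{\nu+d}{d}$ points in $D$ that is unisolvent for polynomials of degree at most $\nu$. For a dyadic cube $Q$, let $P_Q$ interpolate $F$ on the scaled copy of this set in $Q$. There is $A=A(d,s)\ge1$ such that

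$$|F(x)-P_Q(x)|\le A\big(\ell(Q)+\operatorname{dist}(x,Q)\big)^s\qquad(x\in D,\ F\in\mathcal H). \tag{3.2}$$

To see this, let $T$ be the Taylor polynomial of degree $\nu$ at the center $z$ of $Q$. Then $|F-T|\le C|x-z|^s$. Hence $P_Q-T$ is $O(\ell(Q)^s)$ at the interpolation points, and by scaling $|P_Q-T|\le C\ell(Q)^s(1+|x-z|/\ell(Q))^\nu$ everywhere.

The scheme maintains a partition of $D$ into dyadic cubes, each carrying a *credit* in $[0,1]$. It starts with the single cube $D$, and every new cube has credit zero. Now let $H(x)$ denote the side of the current cube containing $x$.

1. Compute $P_Q$ for each new cube, and form the Lipschitz function
$$G=\max\Big\{0,\ \max_Q\big[P_Q-A(\ell(Q)+\operatorname{dist}(\cdot,Q))^s\big]\Big\}.$$
2. Find $p\in\mathcal P$ and a number $B\le J_G^*$ with $J_G[p]\le B+\epsilon/2$.
3. Let $\omega_Q$ be $\ell(Q)^s$ times the length of $p$ in $Q$, and let $\omega=\sum_Q\omega_Q=\int_pH^s$. If $4A\omega\le\epsilon$, return $p$ and $B$.
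4. Otherwise raise the credits simultaneously, that of $Q$ at rate $\omega_Q$, until one reaches $1$. Split every cube with credit $1$ and go to step 1.

Step 2 is a C-LCMCPP with an explicit cost and uses no evaluations of $F$. In the plane it can be carried out with the networks of [13]. Refining along an optimistic path is the idea of coarse-to-fine dynamic programming [14]. The credits adapt the charging argument of Bar-Yehuda and Even [4] for covering problems.

THEOREM 3.5. *For every $F\in\mathcal H$ and $\epsilon>0$, the scheme stops after at most $C(d,s)M(F,\epsilon)$ evaluations. Its output satisfies $B\le J^*\le J[p]\le B+\epsilon$.*

*Proof.* By (3.2), $F-2AH^s\le G\le F$. So in every pass

$$B\le J^*\le J[p]\le B+\epsilon/2+2A\omega .$$

This proves the claim about the output. In a pass that reaches step 4 we have $\epsilon<4A\omega$, and the same inequalities give $S[p]\le8A\omega$.

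Fix any admissible $h$ and let $\tau=(16A)^{-1/s}$. Call a dyadic cube *oversized* if $\ell(Q)>\tau\inf_Qh$. In step 4, the rates of the cubes that are not oversized sum to at most

$$\tau^s\int_ph^s\le\frac{S[p]}{16A}\le\frac\omega2 .$$

Thus at least half of all credit goes to oversized cubes. No cube receives more than one unit, and each split uses one unit. The number of splits is therefore at most twice the number of oversized cubes.

On an oversized cube, $h\le K\ell(Q)$ with $K=1/\tau+\sqrt d$. Summing a geometric series, the number of these cubes is

$$\int_D\ \sum_{Q\ni x,\ Q\text{ oversized}}\ell(Q)^{-d}\,dx\le2K^d\int_Dh^{-d}.$$

Every pass but the last splits a cube, and each split costs a bounded number of evaluations. Now take the infimum over $h$. ∎

COROLLARY 3.6. *If $F$ has margin $\lambda$, then $cM\le N\le CM$. On every such instance the scheme uses at most a constant times the number of evaluations in the smallest certificate.*

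The scheme needs no knowledge of $\lambda$, while the certificate may be chosen with full knowledge of $F$.

### 3.3. Smooth cost functions.

We now derive explicit rates. Note that $s$ describes the bound known to the method, and $F$ itself may be smoother.

THEOREM 3.7. *Let $F\in\mathcal H$. The following hold for small $\epsilon$. In* (b) *and* (c) *the constants and the range of $\epsilon$ may depend on $F$.*

(a) *$M\ge c\epsilon^{-1/s}$.*

(b) *If $F$ is positive and $C^2$, $\bar L>|a-b|$, and some optimal path meets the interior of $\Omega$, then $M\ge c\epsilon^{(d-1)/2-d/s}$.*

(c) *If $g\ge c\operatorname{dist}(\cdot,\Sigma)^2$ for a finite union $\Sigma$ of feasible paths, then $M\le C\max\{\epsilon^{-1/s},\epsilon^{(d-1)/2-d/s}\}$.*

*Proof.* For (a) and (b), let $h$ be admissible and let $p:[0,T]\to\Omega$ be an optimal path with unit speed.

(a) Put $\rho=(2\epsilon/|a-b|)^{1/s}$. By (2.1), $p$ has length at most $|a-b|/2$ in $\{h>\rho\}$. The rest of $p$ projects onto a subset of the line $ab$ of measure at least $|a-b|/2$. It therefore contains at least $c/\rho$ points that are $\rho$-separated, and Lemma 2.4 applies.

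(b) Choose $p$ and an open interval $I_0\subset[0,T]$ whose closure $p$ maps into the interior of $\Omega$. We first find Lipschitz perturbations $e_v$, linear in $v\in\mathbb R^d$ and supported in $I_0$, such that

$$e_v=v\ \text{ on a fixed interval }I,\qquad\int p'\cdot e_v'=0 .$$

Take $e_v=\phi v-(m\cdot v)\xi$, where $\phi$ is a cutoff equal to $1$ on $I$ and $m=\int\phi'p'$. If $p'$ is a.e. constant on $I_0$, then $m=0$ and we let $\xi=0$. Otherwise $p'$ is not a.e. constant on some shorter subinterval. That subinterval supports a smooth $\xi$ with $\int p'\cdot\xi'=1$, and we choose $I$ disjoint from it.

Let $|v|\le\sqrt\epsilon$. Since $|p'+e_v'|\le1+p'\cdot e_v'+|e_v'|^2/2$, the path $p+e_v$ has length at most $\bar L+C_0\epsilon$. Let $z$ parametrize the segment $ab$ linearly on $[0,T]$, and put

$$q_v=(1-\theta)(p+e_v)+\theta z,\qquad\theta=\frac{C_0\epsilon}{\bar L-|a-b|}.$$

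Then $q_v\in\mathcal P$ by convexity of $\Omega$ and of length. Taylor expansion gives $J[q_v]=J^*+\beta\cdot v+O(\epsilon)$ for a fixed vector $\beta$. As $J[q_{-v}]\ge J^*$, we obtain $S[q_v]\le C\epsilon$.

Since $|q_v'|\ge1/2$, condition (2.1) and Jensen's inequality give

$$\int_Ih(q_v(t))^{-d}\,dt\ge c\epsilon^{-d/s}.$$

On $I$ we have $q_v=q_0+(1-\theta)v$ and $|q_v-p|\le2\sqrt\epsilon$. Integrating over $|v|\le\sqrt\epsilon$ and changing variables,

$$c\epsilon^{d/2-d/s}\le\int_Dh(x)^{-d}\,\big|\{t:|p(t)-x|\le2\sqrt\epsilon\}\big|\,dx .$$

The measure of this set of times is at most $4\sqrt\epsilon\max F/\min F$. Otherwise the chord between the first and last visits to the ball would improve $p$. This proves (b).

(c) Put $\gamma=\max\{1,2/s\}$ and $h=c'(\operatorname{dist}(\cdot,\Sigma)^\gamma+\epsilon^{1/s})$. For small $c'$ this is a mesh function with $h^s\le(g+\epsilon)/\bar L$. It is admissible, since $g+\epsilon\le S[p]$ along any feasible $p$.

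The $r$-neighborhood of $\Sigma$ in $D$ has volume at most $Cr^{d-1}$. Summing over dyadic $r\ge r_0=\epsilon^{1/(s\gamma)}$ gives $\int h^{-d}\le Cr_0^{d-1-d\gamma}$, which is the stated bound. ∎

For example, the test function $F_2$ of [13] is a positive sum of Gaussians. Its length limit is too small for a path to stay on the boundary of the square, so after rescaling it satisfies (b). Given only a Lipschitz bound strictly above the true constant, every lower bound certified from $n$ values of $F_2$ has a gap of at least $cn^{-2/3}$. A uniform mesh already guarantees order $n^{-1/2}$. By (c), the rate $n^{-2/3}$ is attained in the plane whenever the detour cost grows quadratically, as it does for a positive constant cost.

Part (a) also shows that Theorem 3.4 needs both positivity and a strict seminorm bound. If $F=0$, any single point is a certificate. If $s=1$, $F(x)=1+x_1$, and $b-a$ points along the positive first axis, then $\{b\}$ is a certificate, because $\tilde F(x)\ge F(b)-|x-b|$.

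## 4. Iterative elimination of regions.

From now on $d=2$ and $0<s\le1$, as in [13]. Put

$$\mu=\max\Big\{\frac1s,\frac4{2+s}\Big\},\qquad\kappa=\frac2s-\mu=\min\Big\{\frac1s,\frac{2(2-s)}{s(2+s)}\Big\}.$$

We give elimination two advantages. It is told $J^*$, and it discards a square as soon as the data justify doing so.

DEFINITION 4.1. Ideal elimination *proceeds in stages, starting with $D$ as the only live square. At each stage it evaluates $F$ at the centers of the live squares. It discards a live square if $J_{\tilde F}[p]\ge J^*-\epsilon$ for every $p\in\mathcal P$ meeting the closed square and every $\tilde F\in\mathcal H$ consistent with all values seen. The other live squares* survive, *and their children are live at the next stage. The total number of evaluations is $E(F,\epsilon)$.*

LEMMA 4.2. *Let $F$ have margin $\lambda$. There are constants $c_1,C_1$ such that a dyadic square of side $\delta$ survives if it meets $\{g<c_1\delta^s-\epsilon\}$, and survives only if it meets $\{g<C_1\delta^s-\epsilon\}$.*

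*Proof.* Up to the stage of side $\delta$, all evaluation points lie in $Z=(\delta/2)\mathbb Z^2$. The function $\tilde F=F-\lambda\operatorname{dist}(\cdot,Z)^s$ belongs to $\mathcal H$ and is consistent with the data. Projecting onto a coordinate axis along which $a$ and $b$ differ shows that $J_{\tilde F}[p]\le J[p]-c_1\delta^s$ for every $p\in\mathcal P$. Thus a square meeting $\{g<c_1\delta^s-\epsilon\}$ cannot be discarded. Its ancestors satisfy the same condition at their own stages, so it survives.

Conversely, a surviving square meets a path $p$ with $J_{\tilde F}[p]<J^*-\epsilon$ for some consistent $\tilde F$. This path meets no previously discarded square, so it is covered by the live squares of side $\delta$. On these $|F-\tilde F|\le2\delta^s$. Hence $J[p]<J^*-\epsilon+2\bar L\delta^s$. ∎

Elimination thus responds to whether *some* nearly optimal path visits a point. Condition (2.1) also accounts for *how long* such paths stay nearby. To compare the two we use Córdoba's estimate [8] for the Kakeya maximal function. It states that the maximal averaging operator over planar rectangles of fixed size $w\times Kw$, $K\ge1$, and arbitrary direction has $L^2$ norm at most $C(\log3K)^{1/2}$. By Chebyshev's inequality, for measurable $U$ and rectangles $R$ of this size,

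$$\Big|\bigcup\{R:|R\cap U|\ge|R|/8\}\Big|\le C\log(3K)\,|U|. \tag{4.1}$$

THEOREM 4.3. *Let $d=2$ and $0<s\le1$, and let $F$ have margin $\lambda$. For small $\epsilon$,*

$$E(F,\epsilon)\le C\epsilon^{-\kappa}\log(1/\epsilon)\,N(F,\epsilon).$$

*Proof.* Let $h$ be admissible. For $\epsilon\le t\le t_0$, with $t_0$ a small constant, put

$$w=t^{2/(2+s)},\qquad r=w^{1-s/2},\qquad\text{so that}\quad t=rw^s=w^2/r .$$

We claim that the $w$-neighborhood of $\{g<t\}$ has area at most

$$Cw^2\log(1/t)\int_Dh^{-2}. \tag{4.2}$$

Suppose $g(x)<t$. Take a feasible path $p$ through $x$ with $J[p]<J^*+t$, and a subarc of length $r$ containing $x$. Let its chord have length $r-\tau$. Parametrize the arc and the chord on $[0,r]$ with constant speed. The squared $L^2$ distance between their derivatives is $r-(r-\tau)^2/r\le2\tau$. So corresponding points are at most $\sqrt{2r\tau}=w\sqrt{2\tau/t}$ apart.

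Replacing the arc by its chord preserves feasibility and changes the cost by at most $-\lambda\tau+r(2r\tau)^{s/2}$. The cost cannot fall by more than $t$, so

$$\lambda\tau\le t+t(2\tau/t)^{s/2}.$$

Hence $\tau\le Ct$, and corresponding points are within $C_2w$ of each other.

Let $R$ be the rectangle of length $2r$ and width $2(C_2+1)w$ with the same center and direction as the chord. For small $t_0$ it contains the disk of radius $w$ about $x$. By (2.1), the integral of $h^s$ over the arc is at most $2t=2rw^s$. So $h\le4^{1/s}w$ on at least half of the arc. The corresponding part of the chord has length at least $r/4$.

The cross sections of $R$ through that part lie in the set

$$U=\{z\in\mathbb R^2:\operatorname{dist}(z,\{h\le4^{1/s}w\})\le(2C_2+1)w\}.$$

Thus $|R\cap U|\ge|R|/8$. Lemma 2.4, applied to a maximal $w$-separated set, gives $|U|\le Cw^2\int h^{-2}$. Now (4.1) proves (4.2).

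Consider the stage of side $\delta$ and set $t=C_1\delta^s$. By Lemma 4.2 nothing survives if $t\le\epsilon$. The stages with $t>t_0$ involve a bounded number of squares. At every other stage $\sqrt2\,\delta\le w$, provided $t_0$ is small, so the survivors lie in the $w$-neighborhood of $\{g<t\}$. By (4.2) their number is at most

$$Ct^{4/(2+s)-2/s}\log(1/t)\,M .$$

The exponent of $t$ is negative, and each survivor causes four evaluations. Summing over the stages gives $E\le C\epsilon^{4/(2+s)-2/s}\log(1/\epsilon)M$.

Counting all squares with $C_1\delta^s>\epsilon$ also gives $E\le C\epsilon^{-2/s}$, which is at most $C\epsilon^{-1/s}M$ by Theorem 3.7(a). Take the better of the two bounds and apply Theorem 3.4. ∎

## 5. A specific construction that defeats elimination.

We now show that the exponent $\kappa$ is exact. The cost will describe a hierarchy of roads, branching much as in Solomon's shallow-light trees [15]. Every point of a set of constant area can be reached cheaply, so none of that set can be eliminated. Minor roads carry a higher toll per unit length, however, so a nearly optimal path uses them only briefly. Away from the main roads a coarse mesh is then enough.

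THEOREM 5.1. *Let $0<s\le1$, $\Omega=[0,1]^2$, $a=(0,\frac12)$, $b=(1,\frac12)$, and $\bar L>1$. There is $\lambda>0$ such that, for every small $\epsilon$, some cost $F$ with margin $\lambda$ satisfies*

$$E(F,\epsilon)\ge c\epsilon^{-2/s},\qquad M(F,\epsilon)\le C\epsilon^{-\mu}\log^{1+4/s}(1/\epsilon).$$

*Proof.* Use coordinates $(x,y)$ with $y$ measured from the line $ab$. Put $w_k=3^{-k}$ and $r_k=w_k^{1-s/2}$, so that $r_kw_k^s=w_k^2/r_k$. Let $k_0\ge5$ be a large constant, chosen below. Let $n$ be the least integer with $r_nw_n^s\le\epsilon$. Then $w_n$ is comparable to $\epsilon^{2/(2+s)}$, and $n>k_0$ for small $\epsilon$.

*Blocks and gates.* For $k_0\le k\le n$ we define intervals of the $x$-axis, the *blocks of level $k$*, with a common length $R_k\in[k^2r_k,2k^2r_k]$. The only block of level $k_0$ is $[0,k_0^2r_{k_0}]$. We take $k_0$ so large that $R_{k_0}\le\min\{1,\bar L-1\}$.

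From a block of level $k<n$, remove an interval of length $r_k$ at each end, and call these its *gates*. What remains has length at least $(k^2-2)r_k\ge(k+1)^2r_{k+1}$, because $r_k/r_{k+1}\ge\sqrt3$. We can therefore divide it equally into blocks of level $k+1$. The blocks of level $n$ have total length at least

$$R_{k_0}\prod_{k\ge5}(1-2/k^2)\ge R_{k_0}/2 .$$

*A potential.* Let $W(Y)=|\sin\pi Y|^{3/2}$, and let $\chi\ge0$ be smooth with compact support in $(0,1)$ and $\int\chi=4$. Over a gate of level $k$, put $Y=y/w_k$. Let $X\in[0,1]$ be the distance from $x$ to the adjacent end of the block, divided by $r_k$. Define

$$u(x,y)=x\pm r_kw_k^s\,\chi(X)W(Y),$$

with the plus sign on left gates and the minus sign on right gates. Elsewhere let $u=x$. Then $u\in C^1$ and $u(b)-u(a)=1$. Over a gate,

$$u_x=1+w_k^s\chi'(X)W(Y),\qquad u_y=\pm w_k^{s/2}\chi(X)W'(Y).$$

Fix $k_0$ so large that also $\frac12\le u_x\le2$ and $|u_y|\le\frac12$.

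Both $W$ and $(W')^2=\frac{9\pi^2}4|\sin\pi Y|\cos^2\pi Y$ are bounded and Lipschitz, and $r_k\ge w_k$. So over a gate of level $k$, the function $|\nabla u|^2-1$ is bounded by $Cw_k^s$ and has Lipschitz constant at most $Cw_k^{s-1}$. Its $s$-Hölder seminorm there is thus at most $C$. It vanishes outside the gates and on their edges, and $|\nabla u|\ge\frac12$. Consequently

$$[\,|\nabla u|\,]_s\le C,\quad\text{uniformly in }n. \tag{5.1}$$

*Roads.* Call a graph $y=y(x)$ a *gradient curve* if $y'=u_y/u_x$. Its slope is at most $1$ in absolute value, and the integral of $|\nabla u|$ along it equals the increase of $u$. Over either gate of a block the equation reads

$$\frac{dY}{dX}=\frac{\chi(X)W'(Y)}{u_x}.$$

Every integer constant is a solution. On $(0,\frac13]$ we have $W'(Y)\ge\sqrt Y$, and hence $d\sqrt Y/dX\ge\chi/4$. So the solution with $Y=\frac13$ at $X=1$, followed toward smaller $X$, reaches $Y=0$ at some $X>0$. We continue it by $Y=0$.

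By symmetry and periodicity, each height $y\in w_{k+1}\mathbb Z$ at the inner end of a gate is joined by a gradient curve to the height $\langle y\rangle_k$ at its outer end. Here $\langle y\rangle_k$ is the nearest multiple of $w_k$. We call this curve a *ramp*.

For $k_0\le k<n$ and $y\in w_{k+1}\mathbb Z$ with $|y|<w_{k_0}/2$, define a *road of level $k$* as the following graph over $[0,1]$. It has height $y$ between the gates of each block of level $k$, follows the ramps over those gates, and has height $\langle y\rangle_k$ outside those blocks. There are at most $3/w_k$ such roads. Let $T_k$ be their union.

*The cost.* Put

$$\eta_k=\Big(\frac{\epsilon}{k^4r_k}\Big)^{1/s},\qquad h=\min\Big\{w_n,\ \min_{k_0\le k<n}\big(\eta_k+\operatorname{dist}(\cdot,T_k)\big)\Big\},$$

and let

$$F=c_0\big(|\nabla u|+h^s\big).$$

The function $h$ is a mesh function, so $[h^s]_s\le1$. By (5.1), $F$ has margin $c_0/2$ for every sufficiently small constant $c_0$. Every path from $a$ to $b$ satisfies

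$$J[p]\ge c_0+c_0\int_ph^s. \tag{5.2}$$

*Many points lie on cheap paths.* Let $V$ be the set of points $(x,y)$ with $x$ in the middle third of a block of level $n$ and $|y|<w_{k_0}/2$. Its area is at least a positive constant.

Fix $(x,y)\in V$ and let $B_k$ be the block of level $k$ containing $x$. Set $y_n=\langle y\rangle_n$ and $y_k=\langle y_{k+1}\rangle_k$. Each ratio $w_{k_0}/w_k$ is odd, so $|y_k|<w_{k_0}/2$ for all $k$, and $y_{k_0}=0$. Form a path as follows:

- Outside $B_{k_0}$ it follows the axis.
- Over the gates of $B_k$, $k<n$, it follows the ramps between $y_k$ and $y_{k+1}$.
- Over the rest of $B_k\setminus B_{k+1}$ it has height $y_{k+1}$.
- Over $B_n$ it has height $y_n$.

The horizontal part at height $y_{k+1}$ crosses only gates of levels $j>k$. There $y_{k+1}\in w_j\mathbb Z$, so $u_y=0$. The whole path is therefore a gradient curve, and the integral of $|\nabla u|$ along it is $1$.

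The axis lies in $T_{k_0}$, the part over $B_k\setminus B_{k+1}$ lies in $T_k$, and the part over $B_n$ lies in $T_{n-1}$. So the integral of $h^s$ along the path is at most

$$\eta_{k_0}^s+\sqrt2\sum_{k=k_0}^{n-1}R_k\eta_k^s\le C\epsilon .$$

Now replace the horizontal piece over $[x-r_n,x+r_n]\subset B_n$ by two segments through $(x,y)$. Here $|\nabla u|=1$. The change adds at most $w_n^2/r_n\le\epsilon$ to the length, and at most $3r_nw_n^s\le3\epsilon$ to the integral of $h^s$.

The new path has length at most $1+R_{k_0}\le\bar L$. Its cost is at most $c_0(1+C_3\epsilon)$, where $C_3$ does not depend on $c_0$. Choose $c_0\le1/C_3$. Together with (5.2), this gives

$$c_0\le J^*\le c_0+\epsilon,\qquad g\le\epsilon\ \text{ on }V. \tag{5.3}$$

*Counting evaluations.* Let $\delta$ be the smallest dyadic side with $c_1\delta^s>2\epsilon$. By (5.3) and Lemma 4.2, every square of side $\delta$ that meets $V$ survives. Hence $E\ge|V|\delta^{-2}\ge c\epsilon^{-2/s}$.

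On the other hand, (5.2) and (5.3) give $S[p]\ge c_0\int_ph^s$, so $c_0^{1/s}h$ is admissible. The distance to a road is at least $1/\sqrt2$ times the vertical distance to it. Each road of level $k$ therefore contributes at most $C/\eta_k$ to $\int h^{-2}$, and

$$M\le Cw_n^{-2}+C\sum_{k=k_0}^{n-1}\frac1{w_k\eta_k}=Cw_n^{-2}+C\epsilon^{-1/s}\sum_{k=k_0}^{n-1}k^{4/s}w_k^{1/s-3/2}.$$

The first term is at most $C\epsilon^{-4/(2+s)}$. If $s\le2/3$, then $w_k^{1/s-3/2}\le1$. If $s>2/3$, then

$$\epsilon^{-1/s}w_k^{1/s-3/2}\le\epsilon^{-1/s}w_n^{1/s-3/2}\le w_n^{-2}.$$

Since $n\le C\log(1/\epsilon)$, the bound on $M$ follows in both cases. ∎

Theorems 3.5, 4.3, and 5.1 together give the exact exponent.

COROLLARY 5.2. *In the setting of Theorem* 5.1, *for every sufficiently small fixed $\lambda$ and all small $\epsilon$,*

$$\frac{c\,\epsilon^{-\kappa}}{\log^{1+4/s}(1/\epsilon)}\ \le\ \sup_{F\text{ of margin }\lambda}\frac{E(F,\epsilon)}{N(F,\epsilon)}\ \le\ C\epsilon^{-\kappa}\log(1/\epsilon).$$

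For Lipschitz costs $\kappa=2/3$. For $s\le2/3$ the loss is, up to logarithms, the largest possible. Elimination then does no better than a uniform mesh on an instance that nearly attains the universal lower bound $\epsilon^{-1/s}$.

## 6. Conclusion.

For costs with a margin, we have determined up to a constant factor how many evaluations a certified lower bound for the C-LCMCPP requires on each instance. This measures what the two proposals of [13] can achieve in the evaluation model. Nonuniform meshes attain the optimum when refinement is driven by accumulated error along optimistic paths. Elimination with uniform refinement loses a factor of $\epsilon^{-\kappa}$ in the planar worst case, up to logarithms.

Several questions remain. Our scheme solves an auxiliary path problem in every pass, and we have not bounded its arithmetic cost or tested it numerically. The costs in Theorem 5.1 depend on $\epsilon$, and a logarithmic gap remains in Corollary 5.2. Finally, Theorem 4.3 rests on a planar maximal inequality, and we have not determined the loss due to elimination in higher dimensions.
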